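\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\U}{\mathcal U}
\newcommand{\Lin}{\mathcal L}

\title{\bf\Large Local stability of chaotic states in the mean-field theory\\ of multiregion recurrent neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multiregion recurrent networks, low-dimensional currents can pass through regions whose activity is chaotic. Dynamical mean-field theory describes such states by assuming stationarity, which leaves open whether they are stable. We study the full two-time mean-field equations for the error-function nonlinearity and orthogonal input patterns. We prove that a chaotic region is passive: at every frequency and disorder strength, its gain opposes a small modulation of its input. For symmetric effective interactions and any number of regions, it follows that steady currents coexisting with chaos are locally exponentially stable, up to motion along continuous attractors, provided that unused links and non-chaotic regions are strictly below threshold. Such states exist for almost all parameters, and their gains solve a convex program. A special case is the local exponential stability of the Sompolinsky--Crisanti--Sommers chaotic solution for every $g>1$. The results concern small perturbations of the mean-field equations, not global convergence or finite networks.
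\end{abstract}

\tableofcontents

\section{Introduction}

Cortical areas fluctuate irregularly while exchanging low-dimensional signals through communication subspaces \cite{semedo}. Clark and Beiran \cite{cb} introduced a model with both features. Random couplings generate chaos within regions, and rank-one couplings carry currents between them. In their dynamical mean-field theory (DMFT), a region can be static, chaotic while carrying current, or chaotic without current. They analyzed the stability of routing in the absence of disorder. With disorder, they took the convergence of the currents as given and solved for stationary correlation functions.

There are two reasons why these chaotic states might be unstable. First, currents are held in check by the gains of the regions they cross. A chaotic region adjusts its gain through a correlation function with a long memory, and delayed negative feedback can oscillate. Second, the linearized equation for that correlation function contains the operator responsible for the positive Lyapunov exponent. Its growing mode has to be removed by feedback through the variance.

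The second difficulty already arises in the single-region model of Sompolinsky, Crisanti and Sommers \cite{scs}. Crisanti and Sompolinsky \cite{cs} studied it through fluctuations about a saddle point and the separation of two replicas. Work on low-rank structure has described structured chaotic states and the stability of fixed points \cite{mo,schuessler}. Other studies give criteria for perturbations of the mean and the equal-time variance \cite{ergodicity,martorell}, or integrate two-time equations numerically \cite{engelken,fournier}. Convergence to stationarity has been proved for nonreciprocal spherical models at high temperature \cite{auffinger}. We know of no proof, at general disorder strength, that the stationary chaotic solution attracts nearby nonstationary solutions. Calculations such as those of the asymptotic Lyapunov spectrum \cite{clark,wang} take this solution as their input.

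We prove local stability at all disorder strengths, with and without currents, for the error-function model of \cite{cb} with symmetric effective interactions and away from phase boundaries. The analysis has two main ideas.

\textbf{Key idea 1:} A chaotic region is passive. When its input is weakly modulated, its gain moves in the opposite direction, with a phase shift of less than a quarter cycle and without overcompensating. This holds at every frequency and throughout the chaotic phase (Theorem~\ref{thm:passive}).

\textbf{Key idea 2:} Symmetric interactions cannot destabilize passive regions. Stability of the infinite-dimensional DMFT thus reduces to one scalar condition per link and one per region (Theorem~\ref{thm:stable}). These conditions select a unique set of gains (Theorem~\ref{thm:select}).

Combining passive elements is a classical method of control theory \cite{desoer}. The main work here is to prove that a chaotic region is such an element.

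\section{Multiregion Network Model}

The model of \cite{cb} has $R$ regions of $N$ neurons, with
\begin{equation}
\frac{dx_i^\mu}{dt}=-x_i^\mu+\sum_{\nu,j}\Big(\delta^{\mu\nu}\chi^\mu_{ij}+\frac1N m_i^{\mu\nu}n_j^{\mu\nu}\Big)\phi(x_j^\nu),
\qquad \phi(x)=\operatorname{erf}(\sqrt\pi x/2).
\end{equation}
The $\chi^\mu_{ij}$ are independent centered Gaussians of variance $(g^\mu)^2/N$. The loadings $m,n$ are centered and jointly Gaussian, with overlaps $T^{\mu\nu\rho}=\av{n_i^{\mu\nu}m_i^{\nu\rho}}$. As in \cite{cb}, input patterns are orthogonal, $\av{m_i^{\mu\nu}m_i^{\mu\rho}}=\delta^{\nu\rho}$. The effective interactions are \emph{symmetric} if
\begin{equation}
T^{\mu\nu\rho}=\delta^{\mu\rho}c^{\mu\nu},\qquad c^{\mu\nu}=c^{\nu\mu}.\label{eq:sym}
\end{equation}
We allow any symmetric matrix $c$ and any disorder strengths $g^\mu\ge0$.

\section{Dynamical Mean-Field Theory (DMFT)}

\subsection{Dynamical Mean-Field Equations}

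Our starting point is the $N\to\infty$ description derived in \cite{cb}. Its order parameters are the currents $S^{\mu\nu}(t)$ and the preactivation correlations $\Delta^\mu(t,t')$. We multiply currents by $\sqrt{\pi/2}$ and correlations by $\pi/2$, and write $S^\mu$ for row $\mu$ of the current matrix. The gain is then $\psi^\mu(t)=(1+\Delta^\mu(t,t))^{-1/2}$, and
\begin{subequations}\label{eq:dmft}
\begin{align}
(1+\partial_t)S^{\mu\nu}&=H^{\mu\nu},\qquad H^{\mu\nu}=\psi^\nu\sum_\rho T^{\mu\nu\rho}S^{\nu\rho},\label{eq:current}\\
(1+\partial_t)(1+\partial_{t'})\Delta^\mu(t,t')&=F^\mu(t,t')+H^\mu(t)\cdot H^\mu(t'),\label{eq:twotime}
\end{align}
\end{subequations}
where $F^\mu(t,t')=(g^\mu)^2\arcsin[\psi^\mu(t)\psi^\mu(t')\Delta^\mu(t,t')]$.

To pose an initial-value problem, put $Q^\mu(t,t')=\Delta^\mu(t,t')-S^\mu(t)\cdot S^\mu(t')$ and integrate Eq.~\ref{eq:twotime} over the past of $t'$. For $t'\le t$,
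\begin{equation}
\begin{gathered}
\partial_tQ^\mu(t,t')=-Q^\mu(t,t')+I^\mu(t,t'),\qquad
\frac{d}{dt}Q^\mu(t,t)=-2Q^\mu(t,t)+2I^\mu(t,t),\\
I^\mu(t,t')=\int_{-\infty}^{t'}e^{-(t'-t'')}F^\mu(t,t'')\,dt''.
\end{gathered}\label{eq:causal}
\end{equation}
Eqs.~\ref{eq:current} and \ref{eq:causal} evolve the \emph{state}
\[
\U(t)=\big(Q(t,t-\tau),\ Q(t-\tau,t-\tau),\ S(t-\tau)\big)_{\tau\ge0},
\]
which we take to be bounded and continuous in the lag $\tau$. Its supremum norm is $|\cdot|_\infty$.

\subsection{Stationary States}

By a \emph{stationary state} we mean a solution with constant currents $S_0$ and correlations $\Delta^\mu(t-t')$ that converge at large lag to a value $\Delta^\mu_\infty\in[0,\Delta^\mu(0)]$. Dropping the region index and setting $q=\Delta(0)$ and $A=|S_0^\mu|^2$, we have
\begin{equation}
\Delta-\Delta''=F(\Delta)+A,\qquad \Delta'(0)=0,\qquad F(\Delta)=g^2\arcsin\frac{\Delta}{1+q}.\label{eq:newton}
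\end{equation}
Primes on functions denote $d/d\tau$. As is customary in DMFT, a region is called \emph{static} if $\Delta$ is constant and \emph{chaotic} otherwise. We will use
\begin{equation}
W=\frac{dF}{d\Delta}=\frac{g^2}{\sqrt{(1+q)^2-\Delta^2}},\qquad V=(1+q-\Delta)W,\qquad d=q-\Delta_\infty.
\end{equation}
Let $W_\infty$ be the large-lag limit of $W$. Every chaotic region has $W_\infty<1$ (Appendix~\ref{app:branch}). For a static region, $W_\infty=1$ is the threshold of chaos. When $W_\infty<1$ we set $\kappa=\sqrt{1-W_\infty}$. Note that $A=\Delta_\infty-F(\Delta_\infty)\le\Delta_\infty$.

\section{Response of a Single Region}

Perturb a stationary region by
\[
S_0^\mu\cdot\delta H^\mu(t)=\eta e^{zt},\qquad \delta\log\psi(t)=pe^{zt},\qquad \delta\Delta(t,t-\tau)=u(\tau)e^{zt}.
\]
Linearizing Eq.~\ref{eq:causal} and differentiating once in $\tau$ gives
\begin{equation}
\begin{gathered}
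-u''-zu'+(1+z-W)u=(1+e^{-z\tau})(\eta+pW\Delta),\\
u(0)=-2(1+q)p,\qquad u'(0)=-\tfrac z2u(0).
\end{gathered}\label{eq:lin}
\end{equation}

\begin{theorem}[Passivity]\label{thm:passive}
Consider a stationary region that is chaotic, or static with $W_\infty<1$. Let $\re z\ge0$, and let $(u,p,\eta)$ solve Eq.~\ref{eq:lin} with $u,u'\in L^1(e^{-\kappa\tau}d\tau)$. Then either $u$, $p$ and $\eta$ all vanish, or $p\ne0$ and
\begin{equation}
\re(\bar p\eta)<-A|p|^2.\label{eq:passive}
\end{equation}
\end{theorem}

For $A>0$, the relative modulation of the input amplitude $|H^\mu|$ is $\eta/A$. Eq.~\ref{eq:passive} says that the response coefficient $-p/(\eta/A)$ lies in the open disk with diameter $[0,1]$. This is Key Idea 1. Taking $\eta=0$ shows that a region with fixed input has no growing or marginal mode.

The theorem rests on the following estimate, proved in Appendices~\ref{app:shape}--\ref{app:adjoint}.

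\begin{proposition}\label{prop:key}
For such a region and $\re z\ge0$, the adjoint equation
\begin{equation}
-f''+zf'+(1+z-W)f=0\label{eq:adjoint}
\end{equation}
has a solution with $f,f'=O(e^{-\kappa\tau})$ for which the functional $\av{B}_z=\int_0^\infty Bf\,(1+e^{-z\tau})\,d\tau$ satisfies
\[
\av1_z\ne0,\qquad \re\frac{\av V_z}{\av 1_z}<1+d.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:passive}]
The function $\hat u=u-\frac12u(0)(1+e^{-z\tau})$ has $\hat u(0)=\hat u'(0)=0$ and
\[
-\hat u''-z\hat u'+(1+z-W)\hat u=(1+e^{-z\tau})\big[\eta+p(1+q)(1+z)-pV\big].
\]
Multiply by $f$ and integrate by parts. The boundary term is an integrable function of $\tau$, so it tends to zero along a sequence. We obtain the exact response relation
\begin{equation}
\eta=\Big[\frac{\av V_z}{\av1_z}-(1+q)(1+z)\Big]p.\label{eq:response}
\end{equation}
The bracket has real part less than $d-q=-\Delta_\infty\le-A$. If $p=0$, then $\eta=0$, and $u=0$ by uniqueness for Eq.~\ref{eq:lin}.
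\end{proof}

\section{Symmetric Effective Interactions}

Assume Eq.~\ref{eq:sym}. A \emph{link} is an unordered pair $\{\mu,\nu\}$, possibly with $\mu=\nu$. Its loop gain is
\[
\Lambda^{\mu\nu}=|c^{\mu\nu}|\sqrt{\psi^\mu\psi^\nu}\quad(\mu\ne\nu),\qquad \Lambda^{\mu\mu}=c^{\mu\mu}\psi^\mu.
\]
In a stationary state, a link that carries current has $\Lambda^{\mu\nu}=1$. We call the state
\begin{itemize}
\item \textbf{admissible} if $W^\mu_\infty\le1$ in every region and $\Lambda^{\mu\nu}\le1$ on every link;
\item \textbf{regular} if $W^\mu_\infty<1$ in every region and $\Lambda^{\mu\nu}<1$ on every link without current.
\end{itemize}
The conditions on $W_\infty^\mu$ restrict only the static regions.

\subsection{Selection of the Stationary State}

\begin{theorem}\label{thm:select}
Let the effective interactions be symmetric.
\begin{enumerate}
\item[(a)] An admissible state exists. All admissible states have the same correlation functions and gains. The logarithms of the gains are determined by a strictly convex program, Eq.~\ref{eq:program}.
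\item[(b)] For Lebesgue-almost every $(c,g)$, every admissible state is regular.
\item[(c)] At a stationary state that is not admissible, the linearized DMFT has a mode that is bounded in the lag and grows exponentially in time.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:select}. The Lagrange multipliers of the program are the quantities $\psi^\mu(S_0^{\mu\nu})^2$. Continuous attractors arise when these multipliers are not unique.

\subsection{Stability Analysis}\label{sec:stability}

\begin{theorem}[Stability]\label{thm:stable}
Let the effective interactions be symmetric, and let $\U_*$ be a regular stationary state with currents $S_0$ and correlations $\Delta_*^\mu$. There are $\delta_0,\varepsilon,C>0$ with the following property. If $|\U(0)-\U_*|_\infty=\delta\le\delta_0$, the solution of Eqs.~\ref{eq:current} and \ref{eq:causal} exists for all $t\ge0$, and
\[
|S(t)-S_\infty|\le C\delta e^{-\varepsilon t},\qquad
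|\Delta^\mu(t,t')-\Delta_*^\mu(t-t')|\le C\delta e^{-\varepsilon t'}\qquad(t\ge t'\ge0).
\]
Here $S_\infty$ is the current matrix of a stationary state with the same correlations, and $|S_\infty-S_0|\le C\delta$.
\end{theorem}

We give the spectral part of the proof here and the nonlinear part in Appendix~\ref{app:nonlinear}. Rescale the currents as $\xi_0^{\mu\nu}=\sqrt{\psi^\mu}S_0^{\mu\nu}$, and define the symmetric operator
\[
(M\xi)^{\mu\nu}=c^{\mu\nu}\sqrt{\psi^\mu\psi^\nu}\,\xi^{\nu\mu}.
\]
It acts separately on each link, and $M\xi_0=\xi_0$. Its eigenvalues are $\pm1$ on links with current, and less than $1$ on the others.

Let $\mathcal M$ be the set of stationary states with correlations $\Delta_*^\mu$. Their rescaled currents are the elements of $\ker(1-M)$ with the same row norms as $\xi_0$. This kernel has one coordinate for each link with current, and none of these coordinates vanishes at $\xi_0$. Their squares are local coordinates in which the constraints are affine. Thus $\mathcal M$ is a smooth manifold near $\U_*$, with tangent space
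\[
\mathcal T=\{\xi:\ M\xi=\xi,\ \ \xi_0^\mu\cdot\xi^\mu=0\text{ for all }\mu\}.
\]

\begin{lemma}\label{lem:spectrum}
At a regular state, every nonzero mode with $\re z\ge0$ and $u^\mu,(u^\mu)'\in L^1(e^{-\kappa^\mu\tau}d\tau)$ has $z=0$ and is tangent to $\mathcal M$. These modes have no Jordan chains.
\end{lemma}

\begin{proof}
Write $\sqrt{\psi^\mu}\,\delta S^{\mu\nu}=\xi^{\mu\nu}e^{zt}$ and $\varpi^{\mu\nu}=p^\mu\xi_0^{\mu\nu}$. Eq.~\ref{eq:current} becomes
\[
(1+z)\xi=M(\xi+\varpi).
\]
Since $\varpi$ is supported on links with current, $\varpi=\varpi_++\varpi_-$ with $M\varpi_\pm=\pm\varpi_\pm$. For $z\ne0$ we get $\xi=\varpi_+/z-\varpi_-/(2+z)$, and hence
\begin{equation}
\sum_\mu\psi^\mu\big(\bar p^\mu\eta^\mu+A^\mu|p^\mu|^2\big)
=(1+z)\,\bar\varpi\cdot\xi+|\varpi|^2
=\Big(2+\frac1z\Big)|\varpi_+|^2+\frac{|\varpi_-|^2}{2+z}.\label{eq:balance}
\end{equation}
For $z=0$, solvability forces $\varpi_+=0$, and Eq.~\ref{eq:balance} holds without that term. The right side has nonnegative real part. By Theorem~\ref{thm:passive}, the left side has negative real part unless all $p^\mu,\eta^\mu,u^\mu$ vanish. So they vanish, and $(1+z)\xi=M\xi$. A nonzero mode must then have $z=0$ and $\xi\in\mathcal T$.

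A Jordan chain above $\xi\in\mathcal T$ would give $\xi=(M-1)\xi_1+M\varpi_1$, with $\varpi_1^{\mu\nu}=p_1^\mu\xi_0^{\mu\nu}$. Pairing with $\bar\xi$ gives $|\xi|^2=\sum_\mu p_1^\mu\,\bar\xi^\mu\cdot\xi_0^\mu=0$.
\end{proof}

\subsection{Effect of Disorder}

Let $q_{\min}(g)$ be the variance of an admissible region without current. It is zero for $g\le1$ and is the variance of the solution of \cite{scs} for $g>1$. In the routing mode of \cite{cb}, the connectivity fixes a region's gain at a value $1/b^\mu$, so $q=(b^\mu)^2-1$. By Appendix~\ref{app:branch}, such a region is static for $g^4<2(b^\mu)^2-1$. For larger $g$ it is chaotic, and it can carry current as long as $q_{\min}(g)<(b^\mu)^2-1$.

Theorem~\ref{thm:stable} covers regular states with any mixture of static regions, chaotic regions with current, and chaotic regions without current. This includes the regular points of the continuous attractors found in \cite{cb}. For $R=1$ it gives the local stability of the structured chaotic state of \cite{mo}, in the case of centered loadings and the error function.

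\section{Asymmetric Effective Interactions}

Symmetry is not needed when there are no currents.

\begin{corollary}\label{cor:scs}
Let $T$ be arbitrary, and let $g^\mu\ne1$ for all $\mu$. Consider the stationary state with $S_0=0$ and $q^\mu=q_{\min}(g^\mu)$, and the linear map $S\mapsto H$ of Eq.~\ref{eq:current} at its gains. If all eigenvalues of this map have real part below $1$, the conclusion of Theorem~\ref{thm:stable} holds with $S_\infty=0$. If one has real part above $1$, the state is linearly unstable.

In particular, for the error function, the Sompolinsky--Crisanti--Sommers solution is a locally exponentially stable solution of the two-time DMFT for every $g>1$.
\end{corollary}

\begin{proof}
Here $\eta^\mu=0$, so Theorem~\ref{thm:passive} gives $p^\mu=0$ and $u^\mu=0$ for every mode with $\re z\ge0$. These modes are therefore exactly the eigenvectors of $S\mapsto H$ with eigenvalue $1+z$. If there are none, Appendix~\ref{app:nonlinear} applies with $\mathcal M=\{\U_*\}$. The last statement is the case $R=1$, $T=0$.
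\end{proof}

For equal disorder strengths $g>1$, pure chaos thus loses stability when the leading eigenvalue of the overlap matrix $\hat T$ of \cite{cb} has real part $\sqrt{1+q_{\min}}$. This exceeds the bulk radius $g$, because $W_\infty=g^2/(1+q_{\min})<1$. At $g=1.5$ it is about $1.52$, consistent with the transition found numerically in \cite{cb}.

\section{Discussion}

Disorder weakens currents and can extinguish them. Our results show that, under symmetric interactions, it cannot make a regular routing state oscillate or lose stability. Along a family of such states, stability can be lost only where a link is saturated without carrying current or a region sits at the threshold of chaos. This holds however different the regions' time scales are.

Several questions remain open. Theorem~\ref{thm:stable} is local, and it requires the whole history to be close to the stationary state. We have not proved convergence from general initial conditions, treated phase boundaries, or considered correlation functions that oscillate forever in the lag. The proof uses the arcsine form of $F$, so other nonlinearities require new estimates. We also make no claim about finite $N$.

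Theorem~\ref{thm:passive} and Eq.~\ref{eq:response} do not involve $T$. They can therefore be used to study steady currents under asymmetric interactions, including the onset of the limit cycles that coexist with chaos in \cite{cb}.

\appendix
\section{Appendix}

\subsection{Stationary solutions of a single region}\label{app:branch}

A nonconstant, convergent solution of Eq.~\ref{eq:newton} is strictly monotone, since a second turning point would make it periodic. Its limit $y=\Delta_\infty$ satisfies $A=y-F(y)$. Conservation of energy gives
\begin{equation}
(\Delta')^2=(\Delta-y)^2\Big[1-2\int_0^1(1-a)\,W\big(y+a(\Delta-y)\big)\,da\Big].\label{eq:energy}
\end{equation}
For $g>0$, $W$ increases strictly with $\Delta\ge0$. Hence a chaotic solution with $0\le y<q$ exists if and only if
\[
\overline W(q,y):=2\int_0^1(1-a)\,W\big(y+a(q-y)\big)\,da=1,
\]
and then $W_\infty<1$.

The function $\overline W$ increases with $y$. It decreases to zero as $q$ grows, because both factors of $(1+q-\Delta)(1+q+\Delta)$ grow at $\Delta=y+a(q-y)$. Also, $\overline W(y,y)=g^2/\sqrt{1+2y}$. So there is no chaotic solution for $g\le1$. For $g>1$, put $q_c=(g^4-1)/2$. The chaotic solutions form one curve, on which $y$ rises from $0$ to $q_c$ as $q$ rises from a value $q_{\min}>0$ to $q_c$. Static solutions have $y=q$, and they satisfy $W_\infty\le1$ exactly when $q\ge q_c$.

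Set $q_{\min}=0$ for $g\le1$. The solutions with $W_\infty\le1$ then form a single continuous branch parameterized by $q\ge q_{\min}$. On it, $A(q_{\min})=0$ and $A\sim q$ at large $q$. Differentiate $\int_y^q(F+A-\Delta)\,d\Delta=0$ on the chaotic part, and $A=q-F(q)$ on the static part. Both give
\[
\frac{dA}{dq}=1-\frac{\overline V}{1+q},
\]
where $\overline V$ is the mean of $V$ over $\Delta\in[y,q]$. Since $V$ decreases with $\Delta$, we have $\overline V\le W_\infty(1+q-y)<1+q-A$ whenever $W_\infty<1$. Thus $dA/dq>A/(1+q)$ there. It follows that $\psi A$ increases strictly from $0$ to $\infty$ along the branch.

\subsection{Proof of Theorem~\ref{thm:select}}\label{app:select}

(a) Put $\ell^\mu=-\log\psi^\mu$. Let $\mathcal A^\mu(\ell)$, for $\ell\ge\ell^\mu_{\min}$, be the value of $\psi A$ on the branch of region $\mu$. Consider
\begin{equation}
\min\sum_\mu\int_{\ell^\mu_{\min}}^{\ell^\mu}\mathcal A^\mu(\ell)\,d\ell
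\quad\text{subject to}\quad
\ell^\mu+\ell^\nu\ge2\log|c^{\mu\nu}|\ \ (\mu\ne\nu),\quad
\ell^\mu\ge\log c^{\mu\mu},\quad \ell^\mu\ge\ell^\mu_{\min}.\label{eq:program}
\end{equation}
Constraints with $c^{\mu\nu}=0$ or $c^{\mu\mu}\le0$ are omitted. The first two families say that $\Lambda^{\mu\nu}\le1$. The objective is strictly convex and coercive, so the minimizer exists and is unique.

The constraints are affine, so the Karush--Kuhn--Tucker conditions characterize the minimizer. They require $\mathcal A^\mu$ to equal the sum of the nonnegative multipliers of the saturated constraints involving $\mu$. The multiplier of $\ell^\mu\ge\ell^\mu_{\min}$ vanishes, because $\mathcal A^\mu(\ell^\mu_{\min})=0$. Write the multiplier of a link as $(\xi_0^{\mu\nu})^2$, with $\xi_0^{\nu\mu}=\operatorname{sign}(c^{\mu\nu})\xi_0^{\mu\nu}$. The conditions become $M\xi_0=\xi_0$ and $|\xi_0^\mu|^2=\psi^\mu A^\mu$. With feasibility, these are exactly the equations of an admissible state.

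(b) Suppose that a link is saturated but carries no current. Then $\ell$ also solves the program with that constraint deleted. With all other parameters fixed, this determines $|c^{\mu\nu}|$.

Next suppose that $W^\mu_\infty=1$. Then $q^\mu=((g^\mu)^4-1)/2$, and with $\sin\vartheta=q^\mu/(1+q^\mu)$,
\[
\mathcal A^\mu=\frac{\sin\vartheta-\vartheta\cos\vartheta}{\sqrt{1-\sin\vartheta}}.
\]
Along this threshold, both $\ell^\mu$ and $\mathcal A^\mu$ increase strictly with $g^\mu$. Suppose that two values of $g^\mu$, with all other parameters fixed, gave such states $(\ell_1,\mathcal A_1)$ and $(\ell_2,\mathcal A_2)$. The multiplier conditions give $\mathcal A_1\cdot(\ell_2-\ell_1)\ge0$ and $\mathcal A_2\cdot(\ell_1-\ell_2)\ge0$, so $(\mathcal A_2-\mathcal A_1)\cdot(\ell_2-\ell_1)\le0$. But every term of this product is nonnegative, and term $\mu$ is positive. So there is at most one such value. Fubini's theorem proves (b).

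(c) A link with $\Lambda^{\mu\nu}>1$ carries no current. The corresponding eigenvector of $M$, with $\delta Q=0$, is a mode with $z=\Lambda^{\mu\nu}-1$.

Otherwise, some static regions have $W>1$. Choose a real $z>0$ smaller than $W-1$ in each of them. Any $p\in\mathbb R^R$ determines $\xi=(1+z-M)^{-1}M\varpi$, then $\eta$, and then $u$ through Eq.~\ref{eq:lin}, all linearly. In the regions with $W>1$, both characteristic roots of Eq.~\ref{eq:lin} have negative real part, so $u$ and $u'$ are bounded. In each other region, the coefficients converge exponentially, and the limiting equation has one positive and one negative root. Boundedness is then one linear condition. There are at most $R-1$ conditions in total, so some $p\ne0$ gives a bounded mode. \qed

\subsection{Shape of the chaotic correlation function}\label{app:shape}

Fix a chaotic region. For bounded $B$, let $\tilde B(\tau)=\int_\tau^\infty e^{-(\sigma-\tau)}B(\sigma)\,d\sigma$, so that $\tilde B-\tilde B'=B$. Define
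\begin{gather*}
x=\frac{\Delta-\Delta_\infty}{d},\qquad X=1-x,\qquad v=-x',\qquad P=x-v,\qquad w=-P'=v+v',\\
G=\frac{F(\Delta)-F(\Delta_\infty)}{d}=x+v'=P+w.
\end{gather*}
As a function of $x$, $G$ is convex, with $G(0)=0$ and $dG/dx=W$. Eq.~\ref{eq:newton} gives
\begin{equation}
v^2=x^2-2\int_0^xG\,dx,\qquad v''=(1-W)v,\qquad w-w'=Wv.\label{eq:basic}
\end{equation}
At $\tau=0$ we have $v=0$, $P=1$ and $w>0$. At large $\tau$, $v\sim\kappa x$, and $x$ is of exact order $e^{-\kappa\tau}$. We also need
\begin{gather*}
m=-\frac{v'}v,\qquad L=-\frac{W'}W\ge0,\qquad \beta=\frac{Wv}w=1-\frac{w'}w,\qquad r=\frac wP,\\
k_+=\Big(\frac Xv\Big)'=1+\frac{mX}v,\qquad k_-=\Big(\frac{1-P}w\Big)'=1+\frac{(\beta-1)(1-P)}w,\\
b=-\Big(\frac xv\Big)',\qquad \epsilon=\Big(\frac Pw\Big)'=\frac{\beta-1}r-1.
\end{gather*}
As $\tau\to\infty$, $m\to\kappa$ and $\beta\to1+\kappa$.

\begin{lemma}\label{lem:shape}
For $\tau>0$:
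\begin{enumerate}
\item[(i)] $v\le\kappa x$, $b\ge0$, and $k_+\ge\frac12+X/x$.
\item[(ii)] $L+m\le\frac12$, $\kappa\le\frac12$, $w>0$, $\beta\le\frac32$, and $0<r\le\frac12$.
\item[(iii)] If $\beta<1$, then $m<0$ and $\frac12\le k_-\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Convexity gives $G\ge W_\infty x$ and $bv^2=xG-2\int_0^xG\,dx\ge0$. These prove the first two claims. Since $W$ is convex in $x$, Eq.~\ref{eq:energy} shows that $v^2/x^2$ is concave in $x$. It vanishes at $x=1$, so $v^2/(x^2X)$ is nonincreasing in $\tau$. Equivalently,
\[
n:=m+\frac v{2X}\ge\frac vx.
\]
Now use $k_+=\frac12+nX/v$.

(ii) The explicit formula for $W$ shows that $W\sqrt X$ increases with $X$. Hence $L\le v/(2X)$, and
\[
nXv=\frac{v^2}2-Xv'=\int_0^XX(W-1)\,dX\le X^2\Big(\frac23W-\frac12\Big).
\]
Differentiating the integral identity and then using the inequality gives
\[
n'=n^2+W-1-\frac{3nv}{2X}\ge n^2-\frac14.
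\]
If $n$ ever exceeded $\frac12$, it would diverge at finite $\tau$. So $L+m\le n\le\frac12$. This gives $\kappa\le\frac12$ and $w=v(1-m)>0$. It also shows that $Wv$ decays at rate at most $\frac12$, so $w=\widetilde{Wv}\ge\frac23Wv$. Finally, $w'/w\ge-\frac12$ gives $P=\int_\tau^\infty w\ge2w$.

(iii) We have $m'=m^2+W-1$ and $m''\le2mm'$. If $m'$ were ever negative, it would tend to $-\infty$, because $m\to\kappa>0$. That is impossible, so $\beta-1-m=m'/(1-m)\ge0$. Thus $\beta<1$ implies $m<0$. This in turn implies $W>1$, since otherwise $v$ would be convex, and hence nonincreasing, from $\tau$ onward. Therefore $0<w'\le v'$. Since $n\ge0$ means $2Xv'\le v^2$,
\[
2(1-P)w'\le2(X+v)v'\le v^2+2vv'\le w^2.
\]
The claim follows from $k_-=1-(1-P)w'/w^2$.
\end{proof}

The proof of Proposition~\ref{prop:key} would be shorter if $\epsilon\le0$ everywhere, but this fails at strong disorder. The next lemma bounds the failure.

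\begin{lemma}\label{lem:defect}
We have $\epsilon\le\frac25$ everywhere, and $\epsilon\le b$ where $m\ge0$.
\end{lemma}

\begin{proof}
Put $\Delta=(1+q)\sin\vartheta$. Up to positive constant factors, $G=\vartheta-\vartheta_\infty$ and $x=\sin\vartheta-\sin\vartheta_\infty$. Regard $x$ as a function of $G$, and let
\[
\Phi(G)=3xG+G^2x_G-8\int_0^GGx_G\,dG.
\]
Then $\Phi(0)=\Phi_G(0)=0$. Moreover, $\Phi_{GG}=G(Gx_{GGG}-x_{GG})$ has the sign of $\sin\vartheta-(\vartheta-\vartheta_\infty)\cos\vartheta\ge0$. So $\Phi\ge0$, which by Eq.~\ref{eq:basic} reads
\[
3xG+G^2/W\ge4(x^2-v^2).
\]
Let $j=v/P$, so that $j^2b=j'=r-j+rj$. Substitute $x=P(1+j)$, $G=P(1+r)$ and $W=\beta r/j$. The inequality becomes
\[
\beta rD\le(1+r)^2j,\qquad D=1-3r+(5-3r)j.
\]
Since $\beta=1+r+r\epsilon$ and $(1+r)j=rD+(3r-1)j^2b$, this is
\begin{equation}
r^2D\,\epsilon\le(1+r)(3r-1)j^2\,b.\label{eq:defect}
\end{equation}
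If $r\le\frac13$, then $D>0$ and $\epsilon\le0$. So assume $r>\frac13$, in which case $\epsilon<\frac12$ because $\beta\le\frac32$.

Where $m\ge0$ we have $r\le j\le r/(1-r)$, the upper bound coming from $b\ge0$. The expression $r^2D-(1+r)(3r-1)j^2$ is concave in $j$. Its values at these endpoints are $r^2(2-6r^2)$ and $r^2(1+r)(2-4r)/(1-r)^2$, both nonnegative. Eq.~\ref{eq:defect} then gives $\epsilon\le b$.

Finally, if $\epsilon\ge\frac25$, then $\beta-1\ge\frac7{15}$ and $r\epsilon\ge\frac2{15}$. Therefore
\[
r\epsilon'=\beta(\beta-1-L-m)+(\beta-1)r\epsilon\ge-\frac1{20}+\frac{14}{225}>0.
\]
Then $\epsilon$ would grow without bound, contradicting $\epsilon<\frac12$.
\end{proof}

\subsection{Estimates for the function $V$}\label{app:V}

Set
\[
h=\frac d{1+q+\Delta_\infty}\in(0,1),\qquad \lambda=\frac{(1+q)h}{1+h/2}<d,\qquad V_*=\tilde V(0),\qquad Y=\frac{V-V_*}\lambda.
\]
Since $dV/dF=-(1+q)/(1+q+\Delta)$, we have
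\[
\tilde Y(0)=0,\qquad Y'=sWv,\qquad s=\frac{1+h/2}{1+hx}.
\]
The slope $s$ increases with $\tau$. It starts at $s_0\in(\frac34,1)$ and stays below $\frac32$.

\begin{lemma}\label{lem:room}
$V_*+\lambda<1+d$.
\end{lemma}

\begin{proof}
The measure $(1-e^{-\tau})Wv\,d\tau$ has mass $\tilde G(0)=P(0)=1$, and $Y(\infty)$ is the mean of $s$ under it. The mean of $x$ is $\tilde J(0)$, where
\[
J=\int_\tau^\infty xWv\,d\tau=\frac{x^2}2+xv'+\frac{v^2}2=\Big(1-\frac d{d\tau}\Big)\Big(\frac{x^2}2-xv\Big)+\frac32v^2.
\]
So the mean of $x$ is at most $\frac12+\frac32\kappa^2$. By Jensen's inequality,
\[
Y(\infty)\ge\frac{1+h/2}{1+h/2+3h\kappa^2/2}\ge1-\kappa^2.
\]
Hence $V_*+\lambda\le V(\infty)+\lambda\kappa^2=(1-\kappa^2)(1+d)+\lambda\kappa^2<1+d$.
\end{proof}

\begin{lemma}\label{lem:slopes}
Let $y_+=(\tilde Y/v)'$ and $y_-=(Y/w)'$. Then $0\le y_+\le\frac32k_+$ and $0\le y_-\le2k_-$. Moreover:
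\begin{enumerate}
\item[(i)] where $\beta\ge1$, we have $\frac{21}{32}\le y_-\le\frac32k_-$;
\item[(ii)] where $m<0$, we have $y_+^2\le4(k_+-\frac25)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar s=\tilde Y'/w=\widetilde{sWv}/\widetilde{Wv}$. This is an average of later values of $s$, so $s\le\bar s\le\frac32$. It satisfies $\bar s'=\beta\gamma$, where $\gamma=\bar s-s$. We first show that
\[
\gamma\le\gamma_0:=s_0(1-s_0)\le\tfrac3{16}.
\]
Since $v\le x/2$,
\[
s'=|s_x|v\le\frac{(1+h/2)hx}{2(1+hx)^2}\le\frac{(1+h/2)h}{2(1+h)^2}=\gamma_0.
\]
Thus $s'/\beta\le\gamma_0$ where $\beta\ge1$. On an interval where $\beta<1$, the function $s'/\beta=|s_x|w/W$ increases, and the interval ends at a point with $\beta=1$. So $s'/\beta\le\gamma_0$ everywhere. Since $\gamma'=\beta(\gamma-s'/\beta)$ and $\gamma$ is bounded, $\gamma\le\gamma_0$.

Put $\check s=\bar s-\bar s'=s-(\beta-1)\gamma$. Then
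\[
\tfrac{21}{32}\le s_0-\tfrac12\gamma_0\le\check s\le\bar s\le\tfrac32.
\]
From $\tilde Y=\int_0^\tau\bar sw=\bar sv+\int_0^\tau\check sv$ and $Y=\tilde Y-\bar sw$, we obtain
\begin{equation}
y_+=\bar s+(k_+-1)s_1,\qquad y_-=\check s+(k_--1)s_2.\label{eq:ypm}
\end{equation}
Here $s_1=X^{-1}\int_0^\tau\check sv$ is an average of $\check s$, and $s_2=(1-P)^{-1}\int_0^\tau\bar sw$ is an average of $\bar s$. This proves (i), since $k_-\ge1$ there. It also proves the bounds on $y_+$ where $m\ge0$, since $k_+\ge1$ there.

Where $m<0$, write $k_+=\frac12+\omega$, with $X/x\le\omega<\frac12$. Then $s/s_0-1=hX/(1+hx)\le\omega/2$. Eq.~\ref{eq:ypm} gives
\[
0\le y_+\le\frac{s_0}2+\frac54\gamma_0+\frac32\omega\le\frac58+\frac32\omega\le\frac32k_+.
\]
We used that $s_0/2+\frac54s_0(1-s_0)\le\frac{39}{64}$ for $s_0\ge\frac34$. The inequality $(\frac58+\frac32\omega)^2\le\frac25+4\omega$ holds at $\omega=0$ and $\omega=\frac12$, and hence between them. This proves (ii).

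It remains to bound $y_-$ where $\beta<1$. There $m<0$, $\frac12\le k_-\le1$, and $s_0\le\check s\le\bar s\le\frac54s_0+\gamma_0$. Thus
\[
0=\tfrac34-\tfrac12\cdot\tfrac32\le y_-\le\tfrac14s_0+\gamma_0+k_-s_0\le\tfrac7{16}+k_-\le2k_-.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}\label{app:adjoint}

For a static region, take $f=e^{-k\tau}$ with $k=-z/2+\sqrt{(1+z/2)^2-W}$. Then
\[
\re k\ge-\tfrac12\re z+\sqrt{(1+\tfrac12\re z)^2-W}\ge\kappa.
\]
So $\av1_z=1/k+1/(k+z)\ne0$, and $V=W<1$ is constant. From now on the region is chaotic.

\paragraph{Construction of the adjoint solution.}
Let $\Gamma=2-\beta+L$. By Lemma~\ref{lem:shape}, $\Gamma\ge\frac12$. Consider
\begin{equation}
\Omega'=\beta(l-\Omega),\qquad l'=zl+\Gamma(l-\Omega).\label{eq:telegraph}
\end{equation}
These are the first-passage equations of a telegraph process \cite{kac} with switching rates $\beta$ and $\Gamma$. The construction is modeled on Siegmund duality \cite{siegmund}, but we use only the positivity of the rates.

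At $z=0$, direct differentiation shows that
\[
\Omega_0=\int_\tau^\infty vw\,d\tau,\qquad l_0=\Omega_0-\frac{w^2}W
\]
is a solution. Both functions decrease to zero, so both are positive. They are $O(e^{-2\kappa\tau})$. For $\re z\ge0$, write Eq.~\ref{eq:telegraph} as
\begin{align*}
\Omega(\tau)&=\Omega_0(0)e^{-\int_0^\tau\beta}+\int_0^\tau e^{-\int_\sigma^\tau\beta}\beta(\sigma)l(\sigma)\,d\sigma,\\
l(\tau)&=\int_\tau^\infty e^{-\int_\tau^\sigma(\Gamma+z)}\Gamma(\sigma)\Omega(\sigma)\,d\sigma.
\end{align*}
The Neumann series is dominated term by term by the series at $z=0$. The partial sums of that series are bounded by the positive solution $(\Omega_0,l_0)$. We thus obtain a solution with
\begin{equation}
\Omega(0)=\Omega_0(0),\qquad |\Omega|\le\Omega_0,\qquad |l|\le l_0.\label{eq:dominate}
\end{equation}
Since $\beta(0)=0$, we also have $\Omega-\Omega_0=O(\tau^2)$ near zero.

Define $\hat f=W(\Omega-l)/w$ and $f=(z\Omega+v\hat f)/w$. Differentiating, with $w'=(1-\beta)w$ and $v'=w-v$, gives
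\[
\Omega'=-v\hat f,\qquad \hat f'=(1+z)\hat f-Wf,\qquad f'=\hat f-f.
\]
So $f$ solves Eq.~\ref{eq:adjoint}, and $f,f'=O(e^{-\kappa\tau})$. Also, $f(0)=z\Omega_0(0)/w(0)$ has nonnegative real part. The pair $(\Omega_0,l_0)$ gives $f=v$.

\paragraph{An integral representation.}
Put $\Omega_+=\Omega$ and $\Omega_-=e^{-z\tau}\Omega$. Then $f+f'=-\Omega_+'/v$ and $e^{-z\tau}f=-\Omega_-'/w$. Using $B=\tilde B-\tilde B'$, we find
\begin{equation}
\av B_z=\tilde B(0)f(0)-\int_0^\infty\Big(\frac{\tilde B}v\,\Omega_+'+\frac Bw\,\Omega_-'\Big)d\tau.\label{eq:rep}
\end{equation}
At $z=0$, with $f=v$, integration by parts gives
\[
\av Y_0=\int_0^\infty(y_++y_-)\Omega_0\,d\tau,\qquad
\int_0^\infty(k_++k_-)\Omega_0\,d\tau=\int_0^\infty\big(X(1-P)\big)'\,d\tau=1=\tfrac12\av1_0.
\]
In the first identity, the boundary terms cancel because $\tilde Y'(0)=-Y(0)$ and $v'(0)=w(0)$.

Now take $B=1-\zeta Y$ with $\zeta\in\mathbb C$. Subtract Eq.~\ref{eq:rep} at $z=0$ from Eq.~\ref{eq:rep} at $z$, and integrate by parts. There are no boundary terms, by the bounds on $\Omega$ above. With
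\[
e_+=(1/v)'=k_+-b,\qquad e_-=(1/w)'=k_-+\epsilon,
\]
the result is
\[
\av{1-\zeta Y}_z=f(0)+\int_0^\infty\sum_\pm\big[(e_\pm-\zeta y_\pm)\Omega_\pm+(2k_\pm-e_\pm)\Omega_0\big]\,d\tau.
\]
Let $\Theta(e,y)=e+|e-\zeta y|$. By Eq.~\ref{eq:dominate},
\begin{equation}
\re\av{1-\zeta Y}_z\ge\int_0^\infty\big[2k_++2k_--\Theta(e_+,y_+)-\Theta(e_-,y_-)\big]\Omega_0\,d\tau.\label{eq:lower}
\end{equation}
The right side does not depend on $z$.

\paragraph{The bracket is nonnegative on the disk $|\zeta|^2\le\re\zeta$.}
Since $\Theta$ is convex in $\zeta$, it suffices to take $|\zeta|^2=\re\zeta=\theta\in[0,1]$. Then $|e-\zeta y|^2=e^2+\theta(y^2-2ey)$. The function $\Theta$ is nondecreasing in $e$, and for $y\ge0$,
\begin{equation}
\Theta(e,y)\le2e-\theta\Big(y-\frac{y^2}{2e}\Big)\quad(e>0),\qquad
\Theta(e,y)\le y\sqrt\theta\le\frac{\theta+y^2}2\quad(e\le0).\label{eq:theta}
\end{equation}
We use Lemmas~\ref{lem:defect} and \ref{lem:slopes} in three cases.

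\emph{Case 1: $\epsilon\le0$.} Here $e_\pm\le k_\pm$ and $0\le y_\pm\le2k_\pm$, so $\Theta(e_\pm,y_\pm)\le\Theta(k_\pm,y_\pm)\le2k_\pm$.

In the other two cases, $\epsilon>0$. Then $\beta>1$, $k_-\ge1$ and $y_-\in[\frac{21}{32},\frac32k_-]$. By concavity in $y_-$, checking the endpoints of this interval gives
\begin{equation}
y_--\frac{y_-^2}{2k_-}\ge\frac38,\qquad y_--\frac{y_-^2}{2k_-+4/5}\ge\frac12.\label{eq:ends}
\end{equation}

\emph{Case 2: $\epsilon>0$ and $m\ge0$.} Here $k_+\ge1$ and $e_+\le k_+-\epsilon$. The convex function $y^2/(2k_+-\frac45)-y$ vanishes at $y=0$. At $y=\frac32k_+$ it equals $k_+(\frac65-\frac34k_+)/(2k_+-\frac45)\le\frac38$. Since $\epsilon\le\frac25$, Eqs.~\ref{eq:theta} and \ref{eq:ends} give
\[
\Theta(e_+,y_+)\le2(k_+-\epsilon)+\tfrac38\theta,\qquad \Theta(e_-,y_-)\le2(k_-+\epsilon)-\tfrac38\theta.
\]

\emph{Case 3: $\epsilon>0$ and $m<0$.} Here $e_+=m/v<0$ and $e_-\le k_-+\frac25$. Lemma~\ref{lem:slopes}(ii) and Eqs.~\ref{eq:theta} and \ref{eq:ends} give
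\[
\Theta(e_+,y_+)\le2(k_+-\tfrac25)+\tfrac12\theta,\qquad \Theta(e_-,y_-)\le2(k_-+\tfrac25)-\tfrac12\theta.
\]
In each case the two bounds sum to $2k_++2k_-$.

\paragraph{Conclusion.}
At $\zeta=0$, the bracket in Eq.~\ref{eq:lower} is at least $2k_+-\frac45>0$ wherever $m<0$. This includes all small $\tau$, so $\re\av1_z>0$. The real affine function $\re\av{1-\zeta Y}_z$ of $\zeta$ is thus nonnegative on the closed disk and not identically zero. It is therefore positive in the open disk.

Let $\re K\ge1+d$ and $\zeta=\lambda/(K-V_*)$. Lemma~\ref{lem:room} gives $\re(1/\zeta)>1$, so $\zeta$ lies in the open disk. Therefore
\[
\av{K-V}_z=(K-V_*)\av{1-\zeta Y}_z\ne0.
\]
No such $K$ can equal $\av V_z/\av1_z$. \qed

\subsection{From the spectrum to nonlinear stability}\label{app:nonlinear}

We use a weighted norm together with the supremum norm, as in the stability theory of traveling fronts \cite{sattinger,gls}. Fix $0<\alpha<\min_\mu(1-W^\mu_\infty)$, so that also $\alpha<\kappa^\mu$. Let
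\[
E=\mathbb R^{R+R^2}\times L^1\big(e^{-\alpha\tau}d\tau;\ \mathbb R^{2R+R^2}\big),
\]
with norm $\|\cdot\|$. The first factor holds the present values $Q(t,t)$ and $S(t)$, and the second holds $\U(t)$.

The DMFT is a semilinear equation on $E$. Its transport part shifts $\U$ to larger lags and inserts the present values at $\tau=0$, which defines a strongly continuous semigroup. The remaining part $\mathcal N$ consists of the time derivatives prescribed by Eqs.~\ref{eq:current} and \ref{eq:causal}. Within a small supremum distance $\rho$ of $\U_*$, the arcsine's argument stays away from $\pm1$. So $\mathcal N$ is Lipschitz in $|\cdot|_\infty$, and Picard iteration gives a unique solution for as long as it remains in this neighborhood.

The map $B\mapsto\tilde B$ has norm at most $1/(1-\alpha)$ on the weighted space, and $B\mapsto\tilde B(0)$ is bounded. A pointwise Taylor estimate therefore gives, in the neighborhood,
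\begin{equation}
\|\mathcal N(\U_1)-\mathcal N(\U_2)-D\mathcal N(\U_*)(\U_1-\U_2)\|\le C\rho\,\|\U_1-\U_2\|.\label{eq:remainder}
\end{equation}

\paragraph{Step 1: the linear semigroup.}
Let $\Lin$ generate the linearized evolution. Define $\Lin_0$ by making two changes. Let the present values decay at unit rate with no input, and replace $\widetilde{W\delta Q}$ by $W_\infty\widetilde{\delta Q}$ in the equation for $\delta Q(t,t-\tau)$.

The first change has finite rank. The second is compact. Indeed, cutting off $W-W_\infty$ at a large lag changes it by a small operator norm, and the cut-off operator maps boundedly into $W^{1,1}$ of a finite interval.

The system generated by $\Lin_0$ is triangular. Present values decay at rate $1$. The histories of $Q(t,t)$ and $S(t)$ decay in the weighted norm at rate $\alpha$. The last block decays at rate at least $1+\alpha-W_\infty/(1-\alpha)>0$. So $e^{t\Lin_0}$ is exponentially stable.

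We now use the following standard result \cite[Sec.~V.3]{engel}. If the generator of an exponentially stable semigroup is perturbed by a compact operator, its spectrum in $\re z\ge0$ consists of finitely many eigenvalues of finite algebraic multiplicity, and the perturbed semigroup decays exponentially on the complementary spectral subspace.

An eigenvector of $\Lin$ satisfies $(1+z)\delta Q+\delta Q'=\widetilde{\delta F}$ and $(2+z)\delta Q(0)=2\widetilde{\delta F}(0)$. So $u=\delta Q+(1+e^{-z\tau})S_0^\mu\cdot\delta S^\mu$ solves Eq.~\ref{eq:lin}, with $u$ and $u'$ in the weighted space. By Lemma~\ref{lem:spectrum}, $e^{t\Lin}$ converges exponentially in norm to a projection $\Pi$ onto the tangent space of $\mathcal M$.

\paragraph{Step 2: contraction in the weighted norm.}
Fix $t_0$ with $\|e^{t_0\Lin}-\Pi\|\le\frac14$. Parameterize $\mathcal M$ near $\U_*$ as $\U^a=\U_*+a+O(\|a\|^2)$, with $a$ in the range of $\Pi$. Put
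\[
a_0=0,\qquad D_i=\U(it_0)-\U^{a_i},\qquad a_{i+1}=a_i+\Pi D_i.
\]
Suppose that the solution and the states $\U^{a_i}$ remain in the $\rho$-neighborhood. Eq.~\ref{eq:remainder} and Gronwall's inequality give
\[
\|\U(it_0+t)-\U^{a_i}-e^{t\Lin}D_i\|\le C\rho\|D_i\|\qquad(0\le t\le t_0).
\]
Hence $\|D_{i+1}\|\le(\frac14+C\rho)\|D_i\|\le\frac12\|D_i\|$ for small $\rho$. In particular, $\|a_i\|\le C\delta$, so the states $\U^{a_i}$ do stay in the neighborhood when $\delta\ll\rho$. Thus $\|\U(t)-\U_*\|\le C\delta$ for as long as the solution stays there. If it stays forever, $a_i$ converges to some $a_\infty$, and $\|\U(t)-\U^{a_\infty}\|\le C\delta e^{-\varepsilon t}$ for all small $\varepsilon>0$.

\paragraph{Step 3: control of all lags.}
Let $\U^a$ and the solution on $[0,t_1]$ lie in the $\rho$-neighborhood. Suppose that $|\U(0)-\U^a|_\infty\le K$ and $\|\U(t)-\U^a\|\le Ke^{-\varepsilon t}$, with $\varepsilon\ge0$ small. Write $\delta Q$ for the deviation from the stationary value, and let
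\[
Z=\sup\big\{e^{\varepsilon t'}|\delta Q(t,t')|:\ 0\le t\le t_1,\ t'\le t\big\}<\infty.
\]
The currents and variances at time $t''\le t$ deviate by at most $CKe^{-\varepsilon t''}$. Thus
\[
|\delta F(t,t'')|\le\big(W(t-t'')+C\rho\big)|\delta Q(t,t'')|+CKe^{-\varepsilon t''}.
\]
Choose $\tau_1$ such that $W\le W_1<1$ at lags beyond $\tau_1$ in every region. Lags below $\tau_1$ are controlled by the weighted norm, so
\[
|\delta I(t,t')|\le e^{-\varepsilon t'}\Big(\frac{W_1+C\rho}{1-\varepsilon}Z+CK\Big).
\]
Integrate $\partial_t\delta Q=-\delta Q+\delta I$ from $t=\max(0,t')$, where $|\delta Q|\le CKe^{-\varepsilon t'}$. This gives $Z\le\frac{W_1+C\rho}{1-\varepsilon}Z+CK$. For small $\rho$ and $\varepsilon$, it follows that $Z\le CK$, with a constant independent of $t_1$.

Apply Step 3 first with $a=0$ and $\varepsilon=0$. Together with Step 2, it shows that $|\U(t)-\U_*|_\infty\le C\delta$ until the solution leaves the neighborhood. For $C\delta_0<\rho/2$, it therefore never leaves. Applying Step 3 again with $a=a_\infty$ and small $\varepsilon>0$ gives the estimates of Theorem~\ref{thm:stable}. \qed

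\end{document}
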